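# Semialgebraic Lower-$C^1$ Functions Are Convex Plus Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods for minimizing $h(F(x))$ were developed for convex $h$ and later extended to Clarke regular $h$. We determine how these classes differ for semialgebraic data. A semialgebraic function on $\mathbb R^n$ that is lower-$C^1$, that is, regular in a locally uniform sense, is on every ball the difference of two semialgebraic convex functions, the second of which is continuously differentiable. Hence a locally Lipschitz semialgebraic function has locally uniform convex first-order models if and only if it is locally convex-composite, and if and only if it is locally convex plus $C^1$. Neither semialgebraicity nor uniformity can simply be dropped. Without any regularity, we prove that every Lipschitz function on $\mathbb R^n$ definable in an o-minimal structure is a difference of two Lipschitz convex functions, which we do not claim to be definable.

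## 1 Introduction

Our subject is the class of objective functions in the problem

$$\min_{x\in\mathbb R^n} f(x)=h(F(x)), \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $h:\mathbb R^m\to\mathbb R$ is locally Lipschitz. Trust-region methods for (1.1) minimize the local model

$$h(F(x)+F'(x)s), \tag{1.2}$$

possibly with an added quadratic term, over a ball.

Their convergence theory covers a chain of hypotheses on $h$. It is an arbitrary norm in El Hallabi and Tapia (1993), and a convex function in Powell (1983). The paper that is our starting point, cited below as [GTR], asks only that $h$ be regular in the sense of Clarke (1983). The price is that (1.2) need no longer be convex. Dennis, Li and Tapia (1995) give up the composite form and postulate a local model with the first-order behavior of $f$. As [GTR] observes, such models are hard to obtain unless $f$ has special structure.

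Two questions arise. How much larger is the regular class than the convex-composite class? And is special structure only a convenient source of good models, or is it necessary for them?

We answer both questions for semialgebraic functions, those whose graphs are described by finitely many polynomial equations and inequalities. The dividing line is whether regularity holds locally uniformly, which is the lower-$C^1$ property of Spingarn (1981). Our main result, Theorem 5.1, states that on any ball a semialgebraic lower-$C^1$ function can be written as

$$f=\varphi-\psi,\qquad \varphi,\psi\ \text{convex and semialgebraic},\qquad \psi\in C^1. \tag{1.3}$$

Thus a locally Lipschitz semialgebraic function with locally uniform convex first-order models always has composite structure, and of the simplest kind. Moreover, if the outer function in (1.1) is semialgebraic and lower-$C^1$, then on bounded sets it can be made convex by adding one component to $F$. This holds for every continuously differentiable $F$.

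Some regular semialgebraic functions are not lower-$C^1$. Theorem 6.1 covers them. It states that every Lipschitz function definable in an o-minimal structure, and so every Lipschitz semialgebraic function, is a difference of Lipschitz convex functions.

The closest earlier result is that of Rockafellar (1982): a lower-$C^2$ function is locally a convex function minus a quadratic. One derivative lower, the analogous statement is false in general. It fails even for the lower-$C^{1,\alpha}$ functions, $\alpha<1$, studied by Daniilidis and Malick (2005); see Cannarsa and Sinestrari (2004, Chapter 2). Convex-composite functions are treated under the name *amenable* in Rockafellar and Wets (1998). Lewis, Nicolae and Tian (2024) derive intrinsic geometric properties from amenability, and Drusvyatskiy, Ioffe and Lewis (2021) analyze algorithms with abstract uniform models. We go in the opposite direction, from an intrinsic property to a representation. For differences of convex functions we refer to Hartman (1959) and Veselý and Zajíček (1989). To our knowledge, Theorems 5.1 and 6.1 are new.

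The difficulty in (1.3) is that the negative curvature of $f$ may be unbounded near a complicated singular set. A scalar bound on that curvature is not enough. For example, the Hessian of a finite convex function cannot tend to infinity in every direction along a hyperplane. We therefore bound the curvature direction by direction, and then construct a convex $C^1$ function whose Hessian exceeds the bound.

Section 2 relates regularity to convex models, and Section 3 collects the semialgebraic facts that we need. Section 4 proves the curvature estimate. Section 5 proves (1.3) and applies it to (1.1). Section 6 treats functions with no regularity, and Section 7 contains concluding remarks.

## 2 Regularity and Convex Local Models

We write $|\cdot|$ for the Euclidean norm and $\partial f$ for the generalized gradient. Balls are open unless stated otherwise. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on the point considered.

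**Definition 2.1** A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is *uniformly regular* if, for every $\bar x$ and every $\varepsilon>0$,

$$f(y)\ge f(x)+v^T(y-x)-\varepsilon|y-x| \tag{2.1}$$

for all $x,y$ sufficiently near $\bar x$ and all $v\in\partial f(x)$.

These are exactly the lower-$C^1$ functions; see Spingarn (1981) and Daniilidis and Georgiev (2004). We use only (2.1). Taking $x=\bar x$ and $y=x+td$ shows that $f'(x;d)$ exists and equals $\max_{v\in\partial f(x)}v^Td$. So $f$ is regular, and

$$f'(x;d)+f'(x;-d)\ge0\qquad\text{for all }x,d. \tag{2.2}$$

**Definition 2.2** A function $f$ is *convex-composite* if near each point it equals $h\circ F$, for some $m$, some convex $h:\mathbb R^m\to\mathbb R$ and some $C^1$ map $F$.

It has *uniform convex models* if each point has a neighborhood $V$ and convex functions $m_x:\mathbb R^n\to\mathbb R$, $x\in V$, such that $m_x(0)=f(x)$ and

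$$\sup_{x\in V}|f(x+s)-m_x(s)|=o(|s|). \tag{2.3}$$

**Proposition 2.3** *A convex-composite function has uniform convex models. A locally Lipschitz function with uniform convex models is uniformly regular.*

*Proof.* For the first assertion use (1.2), the local Lipschitz continuity of $h$, and the uniform continuity of $F'$ on compact sets.

For the second, let $f$ be differentiable at $x\in V$. By (2.3), $\nabla m_x(0)=\nabla f(x)$. Convexity of $m_x$ gives

$$f(x+s)\ge f(x)+\nabla f(x)^Ts-o(|s|),$$

uniformly in $x$. The set $\partial f(x)$ is the convex hull of limits of gradients, so (2.1) follows. $\square$

Two examples show what a structure theorem must assume. An example of the first kind goes back to Spingarn (1981).

**Example 2.4** Let $\chi$ be a nonconvex semialgebraic $C^1$ function on $\mathbb R$ with $|\chi'|\le1$ and $\chi(s)=|s|$ for $|s|\ge1$. Put

$$f(x_1,x_2)=x_1^2\,\chi(x_2/x_1^2)\quad(x_1\ne0),\qquad f(0,x_2)=|x_2|.$$

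Away from the origin $f$ is $C^1$, with $|\partial_1f|\le C|x_1|$ and $|\partial_2f|\le1$. At the origin, $f'(0;d)=|d_2|$ and $\partial f(0)=\{0\}\times[-1,1]$. Hence $f$ is semialgebraic and regular everywhere. However, $\partial_2f$ decreases by a fixed amount along vertical segments arbitrarily close to the origin. So $f$ is not uniformly regular, and therefore not convex-composite.

**Example 2.5** The function $|x^3\sin(1/x)|$, extended by $0$ at $0$, is convex-composite. Its derivative jumps by $2/(k\pi)$ at $x=1/(k\pi)$. These jumps are not summable. Near $0$ the function is therefore neither convex plus $C^1$ nor a difference of convex functions.

## 3 Semialgebraic Functions

A property holds *generically* on an open subset of $\mathbb R^n$ if it holds outside a semialgebraic set of dimension less than $n$. A *graph function* on $\mathbb R^n$ is a function

$$y=t-\theta(z),$$

where $(t,z)\in\mathbb R\times\mathbb R^{n-1}$ are linear coordinates and $\theta$ is Lipschitz and semialgebraic on $\mathbb R^{n-1}$. Up to constant factors, $|y|$ is the distance to $\{y=0\}$.

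We use the following known facts.

**S1.** A semialgebraic set of dimension less than $n$ lies in the zero set of a nonzero polynomial. A semialgebraic function $g$ is generically real analytic and has semialgebraic derivatives. It generically satisfies a polynomial equation $p(x,g(x))=0$ whose leading coefficient and discriminant in the last variable are nonzero polynomials. A semialgebraic function $e(\delta)$ that tends to $0$ as $\delta\downarrow0$ is $O(\delta^\alpha)$ for some $\alpha>0$. See Bochnak, Coste and Roy (1998).

**S2.** An $L$-Lipschitz function $g$ on $D\subset\mathbb R^n$ has the $L$-Lipschitz extension $x\mapsto\inf_{z\in D}\{g(z)+L|x-z|\}$. This formula preserves semialgebraicity and definability. It preserves convexity when $D$ is convex.

**S3.** A $C^1$ semialgebraic function with bounded gradient on an open set is Lipschitz on each member of a finite semialgebraic partition of that set. A semialgebraic set of dimension less than $n$ lies in the union of the zero sets of finitely many graph functions. Both facts follow from decomposition into Lipschitz cells; see Kurdyka (1992) and Pawłucki (2008).

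**S4.** For every nonempty closed semialgebraic $Z\subset\mathbb R^n$ there is a Lipschitz semialgebraic function $\rho$, of class $C^1$ off $Z$, with $c\operatorname{dist}(\cdot,Z)\le\rho\le C\operatorname{dist}(\cdot,Z)$. See Fischer (2008) or Kocel-Cynk, Pawłucki and Valette (2024).

**Proposition 3.1** *Let $g$ be locally Lipschitz and semialgebraic on a ball. If $g$ satisfies (2.2) and $\nabla^2g$ is generically positive semidefinite, then $g$ is convex.*

*Proof.* The exceptional set lies in an algebraic hypersurface. A line not contained in the hypersurface meets it finitely often. On such a line $g$ is piecewise convex, and by (2.2) its slope does not jump downward. So $g$ is convex on the line. Such lines are dense, and $g$ is continuous. $\square$

**Proposition 3.2** *Let $f$ be semialgebraic and uniformly regular. For each ball there are $C$ and $\alpha\in(0,1]$ such that*

$$(\nabla f(y)-\nabla f(x))^T(y-x)\ge-C|y-x|^{1+\alpha} \tag{3.1}$$

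*at all points of differentiability $x,y$ in the ball.*

*Proof.* Let $e(\delta)$ be the supremum of the negative part of the left side divided by $|y-x|$, over such pairs with $0<|y-x|\le\delta$. This function is bounded and semialgebraic. By (2.1) and compactness it tends to $0$ with $\delta$. Apply S1. $\square$

## 4 A Fundamental Estimate for Semialgebraic Hessians

We write $dy^2$ for the quadratic form $\xi\mapsto(\nabla y^T\xi)^2$, and $\preceq$ for the usual order on quadratic forms. For $0\le\gamma<1$ put

$$E_\gamma(y)=|y|^{\gamma-1}dy^2,$$

with $E_\gamma(y)=0$ where $y=0$. If $y$ is semialgebraic, then generically $y=0$ implies $dy=0$.

**Theorem 4.1** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic, and let $U$ be a ball. There are graph functions $y_1,\dots,y_N$ such that the following hold generically on $U$.*

*(a) $\pm\nabla^2f\preceq C\sum_jE_0(y_j)$.*

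*(b) $E_\gamma(f)\preceq C\sum_jE_\gamma(y_j)$ for each $\gamma\in(0,1)$.*

*(c) If $f$ is uniformly regular, then $-\nabla^2f\preceq C\sum_jE_\gamma(y_j)$ for some rational $\gamma\in(0,1)$.*

The gain from (a) to (c) is essential, because $|y|^{\gamma-1}$ is integrable across $y=0$ and $|y|^{-1}$ is not.

The proof uses coordinates adapted to $f$. A *chart* is a map $u:\mathbb R^n\to\mathbb R^n$ that in some linear coordinates has the form

$$u_k=x_k-\theta_k(x_{k+1},\dots,x_n),\qquad k=1,\dots,n,$$

with each $\theta_k$ Lipschitz and semialgebraic. Its components are graph functions, and it has a Lipschitz inverse $X$.

Let $S$ be an open semialgebraic set on which no $u_k$ vanishes. For $x\in S$ define the polydisc

$$P(x,c)=\{w\in\mathbb C^n:\ |w_k-u_k(x)|<c|u_k(x)|\ \text{ for all }k\}.$$

In the next two definitions, $c$ and $C$ are independent of $x\in S$.

- The chart is *admissible* on $S$ if the germ of $X$ at $u(x)$ has a holomorphic continuation $X_x$ to $P(x,c)$ whose Jacobian is bounded by $C$.
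- A function $g$ is *tempered* on $S$ if the germ of $g\circ X$ at $u(x)$ has a holomorphic continuation to $P(x,c)$ bounded by $C|g(x)|$.

Products of tempered functions are tempered. By Cauchy's estimates, for any $\varepsilon>0$ we can decrease $c$ so that the continuation of a tempered function differs from $g(x)$ by at most $\varepsilon|g(x)|$.

We need the following lemma, whose proof comes after that of the theorem.

**Lemma 4.2** *Let $g_1,\dots,g_l$ be semialgebraic functions defined generically on $\mathbb R^n$. There are finitely many open semialgebraic sets, covering $\mathbb R^n$ generically, each of which has an admissible chart in which $g_1,\dots,g_l$ are tempered.*

*Proof of Theorem 4.1.* Let $\Delta_0$ be a nonzero polynomial such that $f$ is analytic where $\Delta_0\ne0$. Apply Lemma 4.2 to $f$, its first partial derivatives and $\Delta_0$. Let the $y_j$ be the components of all the resulting charts. The forms $E_\gamma(y_j)$ are positive semidefinite, so it suffices to work on one set $S$ with its own chart.

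Fix $x\in S\cap U$ with $\Delta_0(x)\ne0$, and put

$$H=\nabla^2f(x),\qquad e_k=\frac{\partial X}{\partial w_k}(u(x)),\qquad r_k=\min\{|u_k(x)|,1\}.$$

The vectors $e_k$ are bounded and form the basis dual to the $du_k$. Since $u$ is bounded on $U$, the numbers $r_k$ and $|u_k(x)|$ agree up to constant factors.

The continuation of $\nabla f\circ X$ is bounded on $P(x,c)$. Cauchy's estimates give $|He_k|\le C/r_k$. Since $H$ is symmetric,

$$|e_j^THe_k|\le\frac{C}{\max\{r_j,r_k\}}. \tag{4.1}$$

The right side is at most $C(r_jr_k)^{-1/2}$, which proves (a).

Similarly, $|\nabla f(x)^Te_k|\le C\min\{1,|f(x)|/r_k\}$. Since $\min\{1,a\}^2\le a^{1-\gamma}$ for $a\ge0$, the value of $E_\gamma(f)$ at $e_k$ is at most $Cr_k^{\gamma-1}$. This proves (b).

For (c), we first estimate $H$ in directions that involve only coordinates above a given size. Let $0<r\le1$. Let $a\in\mathbb R^n$ be a unit vector with $a_k=0$ whenever $r_k<r$, and put

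$$\xi=\sum_ka_ke_k,\qquad x(\tau)=X_x(u(x)+\tau a).$$

The curve $x(\tau)$ is holomorphic for $|\tau|<cr$ and has bounded derivative. For real $\tau$ it is real and stays in a fixed ball, on which we use (3.1).

Since $\Delta_0$ is tempered, we may assume that $\Delta_0(x(\tau))\ne0$. Hence $\nabla f(x(\tau))$ is real analytic for real $|\tau|<cr$, and it agrees there with its bounded holomorphic continuation. For $0<\tau\le cr/2$, Cauchy's estimates give

$$x(\tau)-x=\tau\xi+O(\tau^2/r),\qquad \nabla f(x(\tau))-\nabla f(x)=\tau H\xi+O(\tau^2/r^2),$$

with $|\xi|\le C$ and $|H\xi|\le C/r$. Substituting in (3.1), we obtain

$$\xi^TH\xi\ge-C(\tau^{\alpha-1}+\tau/r^2).$$

Take $\beta=\alpha/2$ and $\tau=cr^{1+\beta}/2$. Since $(1+\beta)(\alpha-1)\ge\beta-1$,

$$\xi^TH\xi\ge-Cr^{\beta-1}. \tag{4.2}$$

Now choose $\varepsilon>0$, and then a rational $\gamma\in(0,1)$, so small that

$$(1+\varepsilon)^n(1-\beta)\le1-\gamma,\qquad(2+\varepsilon)(1-\gamma)\ge2. \tag{4.3}$$

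Renumber so that $r_1\le\dots\le r_n$ at $x$. Divide the indices into consecutive groups by cutting between $k$ and $k+1$ whenever $r_k\le r_{k+1}^{1+\varepsilon}$.

If $r$ is the smallest radius in a group $J$, then $r\ge r_k^{(1+\varepsilon)^n}$ for every $k\in J$. By (4.3), $r^{\beta-1}\le r_k^{\gamma-1}$. So (4.2) gives, for arbitrary coefficients $a_k$ and $\xi_J=\sum_{k\in J}a_ke_k$,

$$\xi_J^TH\xi_J\ge-C\sum_{k\in J}r_k^{\gamma-1}a_k^2. \tag{4.4}$$

If $j<k$ belong to different groups, then $r_j\le r_k^{1+\varepsilon}$. By (4.3), $(r_jr_k)^{(1-\gamma)/2}\le r_k$. So (4.1) gives

$$|a_ja_k\,e_j^THe_k|\le C\,(r_j^{\gamma-1}a_j^2+r_k^{\gamma-1}a_k^2). \tag{4.5}$$

Summing (4.4) over the groups and (4.5) over the remaining pairs proves (c). $\square$

For Lemma 4.2 we need an elementary fact about roots.

**Proposition 4.3** *Let $p(w,\lambda)=\sum_{i=0}^da_i(w)\lambda^i$ have holomorphic coefficients on a polydisc with center $w_0$. Suppose that $a_d$ and the discriminant do not vanish at $w_0$. Suppose also that each coefficient, and the discriminant, is bounded by $C$ times its modulus at $w_0$. Then, on the polydisc shrunk by a factor depending only on $C$ and $d$, the roots are holomorphic functions satisfying $|\lambda_i(w)|\le4^d|\lambda_i(w_0)|$.*

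*Proof.* By the Schwarz lemma, we can shrink the polydisc so that each coefficient and the discriminant has relative variation at most $4^{-d}$. The roots are then simple, and hence holomorphic. If $\lambda_i(w_0)=0$, then $a_0\equiv0$ and $\lambda_i\equiv0$.

Otherwise let $b=|\lambda_i(w_0)|$. One of the $d$ intervals $(4^jb,4^{j+1}b)$, $0\le j<d$, contains the modulus of no root of $p(w_0,\cdot)$. For this $j$ put $R=2\cdot4^jb$. On the circle $|\lambda|=R$,

$$|p(w_0,\lambda)|\ge3^{-d}|a_d(w_0)|\prod_k\big(R+|\lambda_k(w_0)|\big)\ge3^{-d}\sum_k|a_k(w_0)|R^k.$$

Thus $p(w,\cdot)$ has no zero on the circle. By connectedness, $|\lambda_i(w)|<R\le4^db$. $\square$

*Proof of Lemma 4.2.* The construction adapts the regular projections of Mostowski (1985) and the preparation technique of Parusiński (1994). We use induction on $n$, the case $n=0$ being trivial. We discard sets of lower dimension whenever necessary.

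*Step 1. Reduction to polynomials.* By S1 and Proposition 4.3, it suffices to make finitely many nonzero polynomials tempered. It therefore suffices to treat the irreducible factors of one square-free polynomial $\Delta$, of degree $d\ge1$.

*Step 2. Choice of a direction.* For $\eta\in\mathbb C^{n-1}$, regard

$$\Delta(x+\lambda(1,\eta))$$

as a polynomial in $\lambda$. For generic $x$ we have $\Delta(x)\ne0$, and neither the coefficient of $\lambda^d$ nor the discriminant vanishes identically in $\eta$.

Take the discriminant and those coefficients that are nonzero polynomials in $\eta$. Normalize each to have coefficient vector of length one. Their product lies in a fixed compact set of nonzero polynomials of bounded degree. Hence its modulus is at least $c$ at some point $\eta_0$ of a fixed finite real grid. The normalized factors are uniformly bounded on the unit polydiscs about the grid points. So each of them is bounded away from zero at $\eta_0$.

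Proposition 4.3 and Cauchy's estimates now show that the roots $\lambda_i(\eta)$ satisfy

$$|\nabla\lambda_i(\eta_0)|\le C|\lambda_i(\eta_0)|. \tag{4.6}$$

Partition the points $x$ semialgebraically according to $\eta_0$. On one piece use the coordinates $t=x_1$ and $z=(x_2,\dots,x_n)-x_1\eta_0$. Then

$$\Delta=a\prod_{i=1}^d(t-\zeta_i(z)),$$

where $a\ne0$ is constant. Order the $\zeta_i$ by real and imaginary parts, so that they are semialgebraic and generically analytic. Near $\eta_0$,

$$t+\lambda_i(\eta)=\zeta_i\big(z+\lambda_i(\eta)(\eta-\eta_0)\big).$$

Differentiation gives $\nabla\lambda_i(\eta_0)=\lambda_i(\eta_0)\nabla\zeta_i(z)$. Since $\Delta(x)\ne0$, we have $\lambda_i(\eta_0)\ne0$. Thus (4.6) yields $|\nabla\zeta_i(z)|\le C$.

*Step 3. The first coordinate.* Partition further, so that a fixed root $\zeta$ is nearest to $t$ and $\sigma(t-\operatorname{Re}\zeta)\ge0$ for a fixed $\sigma\in\{-1,1\}$. Put

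$$\theta=\operatorname{Re}\zeta-\sigma|\operatorname{Im}\zeta|.$$

Then $|t-\theta|=|t-\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|$. Consequently, for every $i$,

$$0<|t-\theta|\le2|t-\zeta_i|,\qquad|\theta-\zeta_i|\le3|t-\zeta_i|. \tag{4.7}$$

The gradient of $\theta$ is generically bounded on the projection of the piece. By S3 and S2, after one more partition we may replace $\theta$ by a Lipschitz semialgebraic function on $\mathbb R^{n-1}$ that agrees with it there. Put $u_1=t-\theta(z)$.

*Step 4. The remaining coordinates.* Apply the induction hypothesis to $\theta$, its first partial derivatives, and the real and imaginary parts of all $\theta-\zeta_i$. On each resulting piece we obtain a chart $(u_2,\dots,u_n)$ with inverse $\tilde X$. The chart $(u_1,\dots,u_n)$ has inverse

$$X(w_1,\tilde w)=\big(w_1+\theta(\tilde X(\tilde w)),\ \tilde X(\tilde w)\big).$$

It is admissible by the chain rule, because the partial derivatives of $\theta$ are bounded and tempered. Moreover,

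$$(t-\zeta_i)\circ X=w_1+(\theta-\zeta_i)\circ\tilde X.$$

By (4.7), $t-\zeta_i$ is tempered. Each irreducible factor of $\Delta$ is locally a constant times a product of some of these functions, so it is tempered too. $\square$

## 5 The Convex-Plus-Smooth Decomposition

We can now state the main result.

**Theorem 5.1** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. The following are equivalent.*

*(i) $f$ is uniformly regular, that is, lower-$C^1$.*

*(ii) $f$ has uniform convex models.*

*(iii) $f$ is convex-composite.*

*(iv) On every ball, $f=\varphi-\psi$, where $\varphi$ and $\psi$ are convex and semialgebraic and $\psi$ is continuously differentiable.*

The models in (ii) and the maps in (iii) are not assumed to be semialgebraic.

Call a generically defined field $q$ of quadratic forms *dominated* on a ball $U$ if there is a convex semialgebraic $C^1$ function $\Phi$ on $U$ such that $q\preceq\nabla^2\Phi$ generically. Sums and positive multiples of dominated fields are dominated, as is any field generically below a dominated one. Domination on every ball is preserved under pullback by a surjective linear map.

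The theorem rests on the following lemma, which we prove immediately afterward.

**Lemma 5.2** *Let $y:\mathbb R^n\to\mathbb R$ be Lipschitz and semialgebraic, and let $\gamma\in(0,1)$ be rational. Then $E_\gamma(y)$ is dominated on every ball.*

*Proof of Theorem 5.1.* Assume (iv). Near any point, $\varphi$ agrees with a finite convex function on $\mathbb R^n$, by S2. Then (iii) holds with $F(x)=(x,-\psi(x))$ and $h(z,t)=\varphi(z)+t$. Proposition 2.3 shows that (iii) implies (ii) and that (ii) implies (i).

Assume (i), and fix a ball. By Theorem 4.1(c) and Lemma 5.2, the field $-\nabla^2f$ is dominated. So there is a convex semialgebraic $C^1$ function $\psi$ with $\nabla^2(f+\psi)\succeq0$ generically. The function $\varphi=f+\psi$ satisfies (2.2), and it is convex by Proposition 3.1. $\square$

*Proof of Lemma 5.2.* We use induction on $n$, for all rational $\gamma\in(0,1)$ at once. By Theorem 4.1(b), it suffices to treat a graph function

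$$u=t-\theta(z).$$

If $n=1$, then $\theta$ is constant, and a multiple of $|u|^{1+\gamma}$ serves as $\Phi$.

Let $n\ge2$ and assume the lemma in dimension $n-1$. A $C^1$ function and its negative are both uniformly regular. So Theorem 4.1(c) and the induction hypothesis give the following statement.

$$\pm\nabla^2g\ \text{ is dominated on every ball, for every semialgebraic }g\in C^1(\mathbb R^{n-1}). \tag{5.1}$$

Fix a ball $U$. All domination statements below refer to $U$, with functions of $z$ regarded as functions of $(t,z)$.

*Step 1. The singular set of $\theta$.* Apply Theorem 4.1(a) to $\theta$ on a ball containing the projection of $U$. This gives graph functions $y_1,\dots,y_N$ on $\mathbb R^{n-1}$. By S3 we may enlarge the list so that $\theta$ is $C^1$ off the closed set

$$Z=\bigcup_j\{y_j=0\}.$$

Let $\rho$ be given by S4. Up to constant factors it equals $\min_j|y_j|$.

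We claim that the fields

$$E_\gamma(\rho),\qquad\pm\rho^\gamma\nabla^2\theta,\qquad\pm\rho^\gamma\nabla^2\rho \tag{5.2}$$

are dominated. The first is dominated by induction. So is the second, because

$$\pm\rho^\gamma\nabla^2\theta\preceq C\sum_j\rho^\gamma E_0(y_j)\preceq C\sum_jE_\gamma(y_j).$$

For the third, note that $\rho^{1+\gamma}$ is $C^1$, with zero gradient on $Z$. The claim follows from (5.1) and the generic identity

$$\nabla^2(\rho^{1+\gamma})=(1+\gamma)\rho^\gamma\nabla^2\rho+\gamma(1+\gamma)E_\gamma(\rho).$$

*Step 2. Curvature at distances above $\rho$.* We show next that

$$q=(|u|+\rho)^{\gamma-1}du^2 \tag{5.3}$$

is dominated. Write $y_j=s-\kappa_j(w)$ in linear coordinates $(s,w)$ on $\mathbb R^{n-1}$. In these coordinates define

$$\theta_j(s,w)=\theta(\kappa_j(w),w).$$

Then $|\theta-\theta_j|\le C|y_j|$, and

$$u=(t-\theta_j)-(\theta-\theta_j).$$

The first term depends only on $(t,w)$, and the second only on $z$. Each is thus a Lipschitz semialgebraic function of $n-1$ variables.

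At a generic point choose $j$ with $|y_j|\le C\rho$. Both terms then have modulus at most $C(|u|+\rho)$. Since $\gamma<1$,

$$q\preceq C\sum_j\big(E_\gamma(t-\theta_j)+E_\gamma(\theta-\theta_j)\big).$$

The right side is dominated by induction.

*Step 3. Curvature at distances below $\rho$.* Choose a semialgebraic function $\chi$ on $\mathbb R$ that is $C^2$ away from $0$, equals $|s|^{1+\gamma}$ for $|s|\le1$, and vanishes for $|s|\ge2$. For $r>0$ put $G(a,r)=r^{1+\gamma}\chi(a/r)$. Define

$$W(t,z)=G(u,\rho)\quad(z\notin Z),\qquad W(t,z)=0\quad(z\in Z).$$

The function $W$ is semialgebraic, and it is $C^1$ for $z\notin Z$. There $|W|\le C\rho^{1+\gamma}$ and $|\nabla W|\le C\rho^\gamma$. Hence $W$ is $C^1$ on all of $\mathbb R^n$. Generically,

$$\nabla^2W=G_{aa}\,du^2+2G_{ar}\,du\,d\rho+G_{rr}\,d\rho^2-G_a\nabla^2\theta+G_r\nabla^2\rho. \tag{5.4}$$

We have $|G_a|+|G_r|\le C\rho^\gamma$. By (5.2), the last two terms of (5.4) and their negatives are dominated. The sum of the first three terms behaves as follows.

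- Where $|u|<\rho$, it equals $\gamma(1+\gamma)E_\gamma(u)$.
- Where $\rho\le|u|\le2\rho$, the second derivatives of $G$ are $O(\rho^{\gamma-1})$, so the sum is bounded below by $-C(q+E_\gamma(\rho))$.
- Where $|u|>2\rho$, it vanishes.

By Steps 1 and 2 there is therefore a convex semialgebraic $C^1$ function $\Psi$ on $U$ such that, generically,

$$\nabla^2(W+\Psi)\succeq\gamma\,\mathbf 1_{\{|u|<\rho\}}E_\gamma(u)+q.$$

Where $|u|\ge\rho$ we have $E_\gamma(u)\preceq2q$. Thus, generically on $U$,

$$\nabla^2(W+\Psi)\succeq\tfrac{\gamma}{2}E_\gamma(u)\succeq0.$$

The function $W+\Psi$ is $C^1$, so it is convex by Proposition 3.1. Taking $\Phi=2(W+\Psi)/\gamma$ completes the induction. $\square$

We return to problem (1.1).

**Corollary 5.3** *Let $h:\mathbb R^m\to\mathbb R$ be semialgebraic and uniformly regular, let $F:\mathbb R^n\to\mathbb R^m$ be any $C^1$ map, and let $V\subset\mathbb R^n$ be bounded and open. There are a convex semialgebraic $\varphi:\mathbb R^m\to\mathbb R$ and a function $F_0\in C^1(V)$ such that*

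$$h(F(x))=F_0(x)+\varphi(F(x))\qquad(x\in V).$$

*Proof.* Decompose $h=\varphi-\psi$ on a ball containing a closed ball around $F(V)$. Extend $\varphi$ from the closed ball by S2, and put $F_0=-\psi\circ F$. $\square$

The rewritten problem has the convex outer function $(t,z)\mapsto t+\varphi(z)$. Its model (1.2) is convex, and its objective is unchanged on $V$.

Convexity of $\psi$ also provides models that lie above the objective, so that no acceptance test is needed. The resulting iteration is a trust-region form of the difference-of-convex algorithm; see Pham Dinh and Le Thi (1997).

**Corollary 5.4** *Let $f$ be semialgebraic and uniformly regular, and suppose that $\{f\le f(x_0)\}$ is bounded. Fix a norm $\|\cdot\|$ and $\delta>0$. Write $f=\varphi-\psi$ as in Theorem 5.1 on a ball containing all points within $\|\cdot\|$-distance $\delta$ of this level set. Let $x_{k+1}=x_k+s_k$, where $s_k$ minimizes the convex model*

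$$m(x_k;s)=\varphi(x_k+s)-\psi(x_k)-\nabla\psi(x_k)^Ts$$

*over $\|s\|\le\delta$. Then every accumulation point $x_*$ satisfies $f'(x_*;s)\ge0$ for all $s$.*

*Proof.* Convexity of $\psi$ gives $f(x_{k+1})\le m(x_k;s_k)\le m(x_k;s)$ whenever $\|s\|\le\delta$. With $s=0$, this shows that $f(x_k)$ decreases to $f(x_*)$. Passing to the limit along a subsequence, and using the continuity of $\nabla\psi$, we obtain $m(x_*;0)\le m(x_*;s)$. The directional derivatives of $m(x_*;\cdot)$ at $0$ are those of $f$ at $x_*$. $\square$

## 6 Decomposition without Regularity

For Example 2.4, the function $\psi$ in (1.3) cannot be smooth. We now show that a convex $\psi$ still exists, in a much wider setting.

In this section *definable* refers to a fixed o-minimal structure on the real field; see van den Dries (1998). Examples are the semialgebraic sets and the structure generated by the exponential function and the restricted analytic functions.

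For $g:\mathbb R^n\to\mathbb R$ put

$$N(g)=\inf\{\operatorname{Lip}\varphi+\operatorname{Lip}\psi:\ g=\varphi-\psi,\ \ \varphi,\psi\text{ convex on }\mathbb R^n\}.$$

This is an extended-valued seminorm. By the Arzelà–Ascoli theorem it is sequentially lower semicontinuous under pointwise convergence. Since $\max\{g,0\}=\max\{\varphi,\psi\}-\psi$, we also have $N(\max\{g,0\})\le2N(g)$.

**Theorem 6.1** *Every definable Lipschitz function on $\mathbb R^n$ is a difference of two Lipschitz convex functions. More precisely, $N$ is bounded on every definable family of functions $\mathbb R^n\to\mathbb R$ with a common Lipschitz constant.*

By S2, a definable locally Lipschitz function then has such a decomposition on every ball.

The proof uses the following form of the Lipschitz cell decomposition of Pawłucki (2008).

**S5.** Every bounded open definable subset of $\mathbb R^n$ contains finitely many definable *bands* whose union is dense in it. After a permutation of the coordinates, each band has the form

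$$T=\{(t,z):z\in D,\ a(z)<t<b(z)\}.$$

Here $D$ is open, and $a,b$ are $C^1$ with gradients bounded by $M$. Any two points of $D$ are joined in $D$ by a path of length at most $M$ times their distance. The constant $M$ depends only on $n$.

This result holds over every real closed field. By the usual compactness argument, for a definable family of open sets the bands can be taken from finitely many definable families.

*Proof of Theorem 6.1.* We use induction on $n$, the case $n=0$ being trivial. Let $f$ range over the given family, and let $U$ be the unit ball. All constants below are uniform over the family.

*Step 1. Choice of bands.* For a nonzero symmetric matrix $H$, the vectors $e$ with $e^THe\ne0$ form an open dense set, which contains a basis. By compactness there is a finite list of bases such that every symmetric $H$ satisfies

$$|e^THe|\ge c|H| \tag{6.1}$$

for all vectors $e$ of some basis in the list.

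Up to a nowhere dense set, partition $U$ into finitely many open definable sets on which $f$ is $C^2$. We arrange that on each set either $\nabla^2f=0$, or $\nabla^2f$ is nowhere zero and satisfies (6.1) for one fixed basis. Apply S5 to each set, using that basis in the second case.

On each resulting band $T$, either $f$ is affine, or

$$f_{tt}\ne0,\qquad|\nabla f_t|\le C|f_{tt}|, \tag{6.2}$$

where subscripts denote derivatives in $t$.

*Step 2. A representation on each band.* We construct $g_T:\mathbb R^n\to\mathbb R$ with $g_T=f$ on $T$ and $N(g_T)\le C$. The affine case is clear. Otherwise, since $T$ is connected, we may change the sign of $f$ and assume that $f_{tt}>0$.

Let $L$ bound $|f_t|$. For $|s|\le L$ and $z\in D$ put

$$\theta_s(z)=\sup\big(\{a(z)\}\cup\{t\in(a(z),b(z)):f_t(t,z)\le s\}\big).$$

On $T$, the quantities $t-\theta_s(z)$ and $f_t(t,z)-s$ have the same sign. It follows that $\theta_s$ is continuous.

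Where $a<\theta_s<b$, the implicit function theorem and (6.2) give $|\nabla\theta_s|\le C$. Elsewhere $\theta_s$ equals $a$ or $b$. Each segment in $D$ splits into finitely many points and intervals on which one of these alternatives holds. So $\theta_s$ is locally $C$-Lipschitz. By the path property in S5, it is Lipschitz on $D$ with a uniform constant.

On $T$ we have

$$f_t(t,z)=-L+\int_{-L}^L\mathbf 1_{\{t>\theta_s(z)\}}\,ds.$$

Integrating from $a(z)$ to $t$ gives

$$f(t,z)=f(a(z),z)-L(t-a(z))+\int_{-L}^L\max\{t-\theta_s(z),0\}\,ds. \tag{6.3}$$

Extend $a$, $f(a(\cdot),\cdot)$ and $\theta_s$ to $\mathbb R^{n-1}$ by S2, using a common Lipschitz constant. The extensions form definable families, with $s$ as an additional parameter. By induction, $N$ is bounded on them.

Let $g_T$ be the right side of (6.3), formed with these extensions. The extended $\theta_s$ is still nondecreasing in $s$, so the integral is a pointwise limit of Riemann sums. The properties of $N$ now give $N(g_T)\le C$.

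*Step 3. Joining the bands.* This step is a form of the mixing lemma of Veselý and Zajíček (1989). Write the functions of Step 2 as $g_i=\varphi_i-\psi_i$, with convex parts of uniformly bounded Lipschitz constant. Put

$$\Psi=\sum_{i,j}\max\{\varphi_i+\psi_j,\ \varphi_j+\psi_i\}.$$

Then $\Psi$ is convex and $\operatorname{Lip}\Psi\le C$. The terms with $i=j$ show that every $g_i+\Psi$ is convex.

The closures of the bands cover $U$. By o-minimality, each segment in $U$ splits into finitely many intervals, on each of which $f$ equals some $g_i$. Consider a point where $f$ passes from $g_i$ to $g_j$, and denote one-sided slopes there by superscripts $\pm$. The slope of $f$ jumps by

$$\varphi_j^+-\psi_j^+-\varphi_i^-+\psi_i^-.$$

The two arguments of the $(i,j)$ maximum are equal at this point. So the slope of that maximum jumps by at least

$$\varphi_i^++\psi_j^+-\varphi_j^--\psi_i^-.$$

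These two quantities add up to $(\varphi_i^+-\varphi_i^-)+(\varphi_j^+-\varphi_j^-)\ge0$. The other terms of $\Psi$ have nonnegative jumps. Hence $f+\Psi$ is convex on $U$.

*Step 4. Passage to $\mathbb R^n$.* Apply Steps 1–3 to the enlarged family $x\mapsto f(Rx)/R$, $R\ge1$, and scale back. We obtain convex $C$-Lipschitz functions $\Psi_R$, normalized by $\Psi_R(0)=0$, such that $f+\Psi_R$ is convex on the ball of radius $R$. Along a sequence $R\to\infty$ they converge locally uniformly to a convex $C$-Lipschitz function $\psi$. Then $f+\psi$ is convex on $\mathbb R^n$. $\square$

## 7 Summary and Concluding Remarks

For locally Lipschitz semialgebraic functions, with decompositions understood on balls, we have shown that

$$\text{convex}+C^1\ =\ \text{convex-composite}\ =\ \text{lower-}C^1\ \subset\ \text{regular}\ \subset\ \text{convex}-\text{convex},$$

and that the last class contains all of these functions. The first inclusion is strict for $n\ge2$ by Example 2.4. The second is strict because of $-|x|$.

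For semialgebraic objectives, the extension from convex to regular outer functions in [GTR] therefore adds precisely the functions whose regularity is not locally uniform. These functions have no uniform convex models. Every other regular semialgebraic objective is locally convex-composite, with an inner map of $n+1$ components.

Our results are existence theorems. We give no bound on the degrees needed to describe $\varphi$ and $\psi$, and we do not claim that the reformulation is cheap to compute. Two questions are left open here: whether Theorem 5.1 holds in every o-minimal structure, and whether the convex functions in Theorem 6.1 can always be chosen definable.

## References

[GTR] The source paper, which introduces the General Trust-Region Algorithm for (1.1) with regular locally Lipschitz $h$.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.

Cannarsa, P. and Sinestrari, C. (2004). *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser.

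Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis.* Wiley.

Daniilidis, A. and Georgiev, P. (2004). Approximate convexity and submonotonicity. *J. Math. Anal. Appl.* 291.

Daniilidis, A. and Malick, J. (2005). Filling the gap between lower-$C^1$ and lower-$C^2$ functions. *J. Convex Anal.* 12, 315–329.

Dennis, J. E., Li, S.-B. and Tapia, R. A. (1995). A unified approach to global convergence of trust region methods for nonsmooth optimization. *Math. Program.* 68.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2021). Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. *Math. Program.* 185. arXiv:1610.03446.

El Hallabi, M. and Tapia, R. A. (1993). A global convergence theory for arbitrary norm trust-region methods for nonlinear equations. Technical report, Rice University.

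Fischer, A. (2008). Definable smoothing of Lipschitz continuous functions. *Illinois J. Math.* 52.

Hartman, P. (1959). On functions representable as a difference of convex functions. *Pacific J. Math.* 9.

Kocel-Cynk, B., Pawłucki, W. and Valette, A. (2024). Semialgebraic Calderón–Zygmund theorem on regularization of the distance function. *Math. Ann.*

Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry*, Lecture Notes in Math. 1524. Springer.

Lewis, A. S., Nicolae, A. and Tian, T. (2024). Local geometry of feasible regions via smooth paths. arXiv:2408.06984.

Mostowski, T. (1985). Lipschitz equisingularity. *Dissertationes Math.* 243.

Parusiński, A. (1994). Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* 27.

Pawłucki, W. (2008). Lipschitz cell decomposition in o-minimal structures I. *Illinois J. Math.* 52.

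Pham Dinh, T. and Le Thi, H. A. (1997). Convex analysis approach to d.c. programming: theory, algorithms and applications. *Acta Math. Vietnam.* 22.

Powell, M. J. D. (1983). General algorithms for discrete nonlinear approximation calculations. In *Approximation Theory IV.* Academic Press.

Rockafellar, R. T. (1982). Favorable classes of Lipschitz continuous functions in subgradient optimization. In *Progress in Nondifferentiable Optimization.* IIASA.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis.* Springer.

Spingarn, J. E. (1981). Submonotone subdifferentials of Lipschitz functions. *Trans. Amer. Math. Soc.* 264.

Veselý, L. and Zajíček, L. (1989). Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* 289.
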